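\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\uu}{{\bf u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Row-wise stability of repeated Shifted CholeskyQR\\ for sparse and badly scaled matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies $k$ passes of Shifted CholeskyQR (SCholeskyQR) with a shift $s$ on a matrix $X\in\mathbb{R}^{m\times n}$ with $\norm{X}_2\le1$, whose condition number may lie far beyond $1/\uu$. We assume that $s$ lies in an explicit range depending on $k$ and that no underflow or overflow occurs, and we keep the triangular factor as a product. Up to polynomial factors in $k$, $m$ and $n$, we prove that the backward error of every row, relative to the norm of that row, is at most $\uu/\sqrt{s}$. Unlike Householder QR, the algorithm needs neither row sorting nor column pivoting for this. After a number of passes logarithmic in $1/\uu$ and in the range of the row norms, the triangular factor is row-wise backward stable whatever the rank of $X$. A numerically orthonormal factor is obtained as well if the \emph{row-scaled} condition number is below about $\sqrt{s}/\uu$. For the usual order of substitution, both bounds are sharp in $\uu$ and $s$, so a larger shift can succeed where a smaller one never does. For sparse $X$, all iterates stay in a pattern known in advance. After an explicit column scaling, the algorithm applies to every sparsity pattern that forces full rank, and the values of the entries matter only through $k$.
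\end{abstract}

\section{Introduction}
QR factorization is a basic step in least squares problems, Krylov subspace methods and eigenvalue computations. The matrices in these tasks are often sparse. They are also often badly scaled, because their rows carry weights such as conductances, material coefficients or penalty parameters. Such a matrix can have a condition number of $10^{50}$ although its entries determine its rank perfectly well. A normwise error bound then says nothing about the light rows, and a bound for each row is needed \cite{PR,CH}.

\subsection{Summary of CholeskyQR-type algorithms}
Algorithm~\ref{alg:one} shows one pass of SCholeskyQR. With $s=0$ it is CholeskyQR, and two such passes form CholeskyQR2 \cite{Yam}. Fukaya et al.\ \cite{Shifted} introduced the shift to prevent breakdown. Their SCholeskyQR3 consists of one shifted and two unshifted passes, and they also proposed repeating the shifted pass when necessary. Algorithm~\ref{alg:rep} is this iteration with a fixed shift.

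\begin{algorithm}
\caption{$[W',R]=\mbox{SCholeskyQR}(W,s)$}
\label{alg:one}
\begin{algorithmic}[1]
\STATE $G=W^{\top}W+sI$,
\STATE $R=\mbox{Cholesky}(G)$,
\STATE $W'=WR^{-1}$, by substitution for each row.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Repeated SCholeskyQR}
\label{alg:rep}
\begin{algorithmic}[1]
\REQUIRE $W_0=X\in\mathbb{R}^{m\times n}$, a shift $s$, a number of passes $k\ge1$.
\ENSURE $Q\in\mathbb{R}^{m\times n}$ and upper triangular $R_1,\dots,R_{k+1}$.
\STATE $[W_t,R_t]=\mbox{SCholeskyQR}(W_{t-1},s)$ for $t=1,\dots,k$,
\STATE $[Q,R_{k+1}]=\mbox{SCholeskyQR}(W_k,0)$.
\end{algorithmic}
\end{algorithm}

\subsection{New considerations}
Guan and Fan \cite{Sparse} asked whether sparsity lets SCholeskyQR handle more ill-conditioned matrices. Continuing \cite{New}, they reduced the shift by using the number of non-zero elements and the largest element of $X$. Their guarantee still requires $\kappa_2(X)<1/\uu$, where $\uu$ is the unit roundoff. Later analyses of the shifted pass keep this restriction. Liu and Fasi \cite{LF} repeat the pass in mixed precision, and their bound for one pass assumes $6n^2\uu\,\kappa_2(X)<1$. The shifted Q-less method in \cite{BMM} reaches condition numbers of order $\uu^{-3/4}$. Ogita and Oishi \cite{OO} go beyond $1/\uu$ with repeated shifted Cholesky factorizations of a positive definite matrix, but they use products of increasing precision.

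The question behind \cite{Sparse} is which property of $X$ really limits the algorithm. One might expect bad row scaling to be fatal, since light rows disappear from a computed Gram matrix. However, they do not disappear from $W_t$. Each pass enlarges them by at most about $s^{-1/2}$, and the shift makes the accumulated triangular factor shrink at the matching rate in all directions not yet resolved. We show that these two rates cancel in the backward error.

\subsection{Contributions of this work}
Throughout, $m\ge n$. The $i$-th rows of $X$ and $\Delta X$ are $x_i^{\top}$ and $\Delta x_i^{\top}$, and $e_j$ is the $j$-th unit vector. $\norm{\cdot}$ is the $2$-norm, $\abs{X}$ is the matrix of absolute values, and $\kappa_F(B)=\norm{B}_F/\smin(B)$. For a positive diagonal $D$, its least diagonal element is $d_{\min}$. The symbols $W_t$, $R_t$ and $Q$ denote computed matrices, while products of them are exact. Arithmetic is binary with rounding to nearest, and \emph{we assume that no underflow or overflow occurs}.

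\subsubsection{Earlier results}
SCholeskyQR3 is proved to be normwise stable in \cite{Shifted} and \cite{Sparse} under the respective conditions
\[
\kappa_2(X)\le\frac{1}{96(m+n+1)n\uu},\qquad
\kappa_2(X)\le\frac{1}{85\,l\sqrt{n}\,(m+n+1)\uu},
\]
where $l\ge1$ depends on the non-zero elements of $X$.

The standard row-wise result is due to Powell and Reid \cite{PR} and Cox and Higham \cite{CH}; see \cite[Section~19.4]{Higham}. Householder QR with column pivoting, and with row pivoting or sorting, computes the exact triangular factor of a permuted $X+\Delta X$ with small $\norm{\Delta x_i}/\norm{x_i}$. The bound contains a growth factor whose a priori estimate is exponential in $n$. It fails without the permutations, and column pivoting overrides the ordering chosen to preserve sparsity.

\subsubsection{Repeated SCholeskyQR}
Sparsity enters the bounds through the following number.

\begin{definition}[The height $h$]
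The column elimination forest of $X$ is the elimination forest of $\abs{X}^{\top}\abs{X}$ in the given column order. We write $h$ for the largest number of vertices on a path to a root. Thus $h\le n$, with equality for dense $X$.
\end{definition}

We use only two properties of this forest \cite{Liu}: a parent has a larger index than its children, and the non-zero elements of each row of $X$ lie on one path to a root. Put
\[
\eps=(m+n+1)h\uu,\qquad \eta=\frac{2.2\,k\,h^{3/2}\uu}{\sqrt{s}}.
\]
The general settings are
\begin{equation}
\norm{X}\le1,\qquad 11k\eps\le s\le\frac1{16},\qquad k\eps\sqrt{n/s}\le\frac1{200}.
\label{eq:set}
\end{equation}
The first condition is met by scaling with a power of two. For $k=1$ and $h=n$, the lower bound on $s$ is the shift of \cite{Shifted}. The first two theorems make no assumption on the rank or the condition number of $X$.

\begin{theorem}[Row-wise and column-wise rounding error analysis]
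\label{thm:main}
Under \eqref{eq:set}, the $k$ shifted passes of Algorithm~\ref{alg:rep} do not break down. Each needs $O(mh^2)$ operations, and its output has at most $h$ non-zero elements per row. There are $F\in\mathbb{R}^{m\times m}$ and $\Delta X$ such that
\begin{equation}
X+\Delta X=(I+F)\,W_kR_k\cdots R_1,\qquad \norm{F}\le3k\eps,
\label{eq:mixed}
\end{equation}
and, for all $i$ and $j$,
\begin{equation}
\norm{\Delta x_i}\le\eta\norm{x_i},\qquad \norm{\Delta Xe_j}\le12k\eps\norm{Xe_j}.
\label{eq:rowcol}
\end{equation}
\end{theorem}

\begin{theorem}[Backward stability of the triangular factor]
\label{thm:R}
Assume \eqref{eq:set} and $s^{k/2}\le\uu\min_i\norm{x_i}$. Put $R=\sqrt{1-s}\,R_k\cdots R_1$. Then there is $\widetilde Q$ with $\widetilde Q^{\top}\widetilde Q=I$ such that
\[
X+\Delta X=\widetilde QR,\qquad \norm{\Delta x_i}\le70k\eps\sqrt{mn/s}\,\norm{x_i}\quad\text{for all } i.
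\]
\end{theorem}

\begin{theorem}[Applicability]
\label{thm:Q}
Assume \eqref{eq:set}. Let $D$ be positive diagonal, and suppose that either
\begin{enumerate}
\item[(a)] $X=DB$ and $\kappa_F(B)\le1/(2\eta)$, or
\item[(b)] $X=BD$ and $\kappa_F(B)\le1/(24k\eps)$.
\end{enumerate}
If $s^{k/2}\le d_{\min}\smin(B)/3$, then $\kappa_2(W_k)\le3$, Algorithm~\ref{alg:rep} runs to completion, and
\[
\norm{Q^{\top}Q-I}\le30\eps.
\]
Moreover, with $R=R_{k+1}\cdots R_1$ and $\eta'=\eta+35\sqrt{mn}\,k\eps$, we have $X+\Delta X=\widetilde QR$, where $\widetilde Q^{\top}\widetilde Q=I$ and
\[
\norm{\widetilde Q-Q}\le50\sqrt n\,k\eps,\quad
\norm{\Delta x_i}\le\eta'\norm{x_i},\quad
\norm{\Delta Xe_j}\le50\sqrt n\,k\eps\norm{Xe_j}.
\]
\end{theorem}

The weights in $D$ therefore affect only the number of passes, and only through $\log d_{\min}$. The row-wise bound has the following consequence for forward errors.

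\begin{corollary}[Accuracy of the subspace and the singular values]
\label{cor:acc}
In Theorem~\ref{thm:Q}, let $B_1$ consist of the $n$ largest rows of $X$, scaled to unit length. Suppose that $B_1$ is non-singular and $\zeta=\sqrt{mn}\,\eta'\norm{B_1^{-1}}^2\le1/10$. Then the sine of the largest angle between the ranges of $\widetilde Q$ and $X$ is at most $3\zeta$, and $\abs{\sigma_j(R)-\sigma_j(X)}\le4\zeta\sigma_j(X)$ for all $j$.
\end{corollary}

For two classes of sparse matrices, the structure alone bounds $\kappa_F(B)$. We say that a pattern \emph{forces full rank} if every real matrix whose non-zero elements are exactly in those positions has rank $n$.

\begin{theorem}[Applicability for sparse matrices]
\label{thm:sparse}
Let $s$ and $k$ satisfy the last two conditions in \eqref{eq:set}.
\begin{enumerate}
\item[(a)] Let $B$ be the oriented edge--vertex incidence matrix of a connected graph, with one column deleted. Let $X=DB$ with $\norm X\le1$. The conclusions of Theorem~\ref{thm:Q} hold if $3n\sqrt m\,\eta\le1$ and $s^{k/2}\le d_{\min}/(3n)$.
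\item[(b)] Let the pattern of $A\in\mathbb{R}^{m\times n}$ force full rank, and let $\ell$ be the ratio of the largest to the smallest non-zero $\abs{a_{ij}}$. There is an explicit diagonal matrix $C$ of powers of two such that $X=AC$ has $\norm X\le1$, and the conclusions of Theorem~\ref{thm:Q} hold for $X$ if $s^{k/2}\le(8n\ell)^{-n}/(2m)$. In particular, $A+\Delta A=\widetilde Q(RC^{-1})$ with $\norm{\Delta Ae_j}\le50\sqrt n\,k\eps\norm{Ae_j}$.
\end{enumerate}
\end{theorem}

The factor $s^{-1/2}$ in $\eta$ is attained in actual floating-point arithmetic.

\begin{theorem}[Sharpness in $\uu$ and $s$]
\label{thm:sharp}
Suppose that every operation is rounded separately, and that substitution subtracts the products from the right-hand side one at a time, in increasing order of the index. Let $231\uu\le s\le1/16$, let $a$ be the power of two with $a\le\sqrt s<2a$, and let
\[
X=\begin{pmatrix}a&1/2&1/2\\ a&0&0\\ a&0&\uu/32\end{pmatrix}.
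\]
Then $X=DB$ with $\kappa_F(B)\le135\sqrt s/\uu$. The matrix $W_1$ is singular, and so is every matrix obtained from it by further passes with any shifts. Every $\Delta X$ satisfying the identity in \eqref{eq:mixed} has a row with $\norm{\Delta x_i}\ge\uu\norm{x_i}/(135\sqrt s)$.
\end{theorem}

This loss comes from the triangular solves alone.

\begin{theorem}[More accurate triangular solves]
\label{thm:ext}
Assume \eqref{eq:set} and $h\ge2$. Suppose that the substitutions in the shifted passes use a unit roundoff of at most $\uu\sqrt s$, and that their results are rounded to working precision. Then Theorem~\ref{thm:main} and Theorem~\ref{thm:Q} hold with $\eta=3kh^{3/2}\uu$.
\end{theorem}

Table~\ref{tab:cmp} compares these results with the earlier ones.

\begin{table}[ht]
\caption{Guarantees for computing both factors of $X=DB$. Polynomial factors in $k$, $m$ and $n$ are omitted.}
\label{tab:cmp}
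\centering\small
\begin{tabular}{||l c c c||}
\hline
Algorithm & Condition & Backward error & Pivoting\\
\hline
SCholeskyQR3 \cite{Shifted,Sparse} & $\kappa_2(X)\lesssim1/\uu$ & normwise, $\uu$ & none\\
Householder QR \cite{CH} & none & row-wise, $\uu\cdot$growth & rows, columns\\
Theorem~\ref{thm:Q} & $\kappa_F(B)\lesssim\sqrt s/\uu$ & row-wise, $\uu/\sqrt s$ & none\\
Theorem~\ref{thm:ext} & $\kappa_F(B)\lesssim1/\uu$ & row-wise, $\uu$ & none\\
\hline
\end{tabular}
\end{table}

\begin{remark}
In \cite{New,Sparse}, the number of passes is three and a smaller shift gives a wider guaranteed range. When the pass is repeated, the guaranteed range of $\kappa_F(B)$ grows with the shift, and a small shift only saves passes. The price of the present results is that $k$ grows with the logarithm of the scaling, and that the row-wise bounds concern the unevaluated product $R$. The perturbation $\Delta X$ need not have the pattern of $X$. We do not claim that the polynomial factors are optimal.
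\end{remark}

\subsection{Outline of this work}
Section~\ref{sec:lem} collects standard error bounds and three facts from linear algebra. Section~\ref{sec:proof} proves the theorems; its central step is Lemma~\ref{lem:key}. Section~\ref{sec:ex} evaluates the bounds on two examples, and Section~\ref{sec:con} concludes.

\section{Some lemmas for the rounding error analysis}
\label{sec:lem}
Let $\gamma_r=r\uu/(1-r\uu)$. The first lemma is taken from \cite[Section~3.5, Lemma~8.4, Theorems~8.5 and 10.3]{Higham}. It holds for any order of summation.

\begin{lemma}[Standard rounding errors]
\label{lem:std}
\leavevmode
\begin{enumerate}
\item[(a)] The computed $G$ in Algorithm~\ref{alg:one} satisfies
$\abs{G-W^{\top}W-sI}\le\gamma_{m+1}(\abs W^{\top}\abs W+sI)$.
\item[(b)] If Cholesky factorization of $G$ completes, then $\abs{R^{\top}R-G}\le\gamma_{n+1}\abs R^{\top}\abs R$.
\item[(c)] Substitution for a triangular system $w^{\top}R=x^{\top}$ of order $r$ gives $\abs{w^{\top}R-x^{\top}}\le\gamma_r\abs w^{\top}\abs R$.
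\end{enumerate}
\end{lemma}

The entrywise proof of (b) also covers a breakdown. Suppose that the first non-positive radicand occurs in column $j$. Let $\widetilde R\in\mathbb{R}^{(j-1)\times j}$ be the computed part of the first $j$ columns, and let $G_j$ be the leading $j\times j$ block of $G$. Applying \cite[Lemma~8.4]{Higham} to that radicand gives, for some $p\ge0$,
\begin{equation}
\abs{\widetilde R^{\top}\widetilde R-p\,e_je_j^{\top}-G_j}\le\gamma_{n+1}\abs{\widetilde R}^{\top}\abs{\widetilde R}.
\label{eq:break}
\end{equation}

\begin{lemma}[Matrices with sparse rows]
\label{lem:abs}
If each row of $A$ has at most $h$ non-zero elements, then $\norm{\,\abs A\abs z\,}^2\le h\sum_j\norm{Ae_j}^2z_j^2$ for all $z$. In particular, $\norm{\,\abs A\,}\le\sqrt h\max_j\norm{Ae_j}$.
\end{lemma}
\begin{proof}
Apply the Cauchy--Schwarz inequality to each row and add.
\end{proof}

The next lemma is a special case of the factorization lemma of Douglas \cite{Douglas}.

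\begin{lemma}[Splitting a dominated matrix]
\label{lem:split}
Let $a,b>0$. If $\norm{Tv}\le a\norm{Yv}+b\norm v$ for all $v$, then $T=HY+N$ with $\norm H\le\sqrt2\,a$ and $\norm N\le\sqrt2\,b$.
\end{lemma}
\begin{proof}
The matrix $M=\binom{aY}{bI}$ has full column rank, and $\norm{Tv}\le\sqrt2\norm{Mv}$. Hence $\norm{TM^{\dagger}}\le\sqrt2$. Expand $T=(TM^{\dagger})M$ by blocks.
\end{proof}

The last lemma turns a loss of orthogonality into a row-wise backward error. Its bound for the Cholesky factor of a matrix near $I$ is known \cite{DOV}, and we include the short argument.

\begin{lemma}[Passing to an exactly orthonormal factor]
\label{lem:orth}
Let $Y=PR$ have rows satisfying $\norm{y_i-x_i}\le\eta_1\norm{x_i}$. Suppose that $P$ has full column rank and $\theta=\norm{(P^{\top}P)^{-1}-I}_F\le0.4$. Then there is $\Gamma$ with $\norm\Gamma_F\le\theta$ such that $(I+\Gamma)P$ has orthonormal columns, and row $i$ of $(I+\Gamma)Y-X$ has norm at most
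\[
\bigl(\eta_1+(1+\eta_1)\sqrt m\,\theta\bigr)\norm{x_i}.
\]
\end{lemma}
\begin{proof}
The statement is invariant under row permutations, so assume $\norm{x_1}\ge\dots\ge\norm{x_m}$. Put $K=P^{\top}P$ and $M=P(K^{-2}-K^{-1})P^{\top}$. Then $P^{\top}(I+M)P=I$ and $\norm M_F=\theta$.

For $0\le\tau\le1$, let $I+\Gamma_\tau$ be the upper triangular Cholesky factor of $I+\tau M$, and let $g=\norm{\Gamma_\tau}_F$. From $\Gamma_\tau+\Gamma_\tau^{\top}=\tau M-\Gamma_\tau^{\top}\Gamma_\tau$ we get $\sqrt2\,g\le\theta+g^2$. This excludes $g=0.41$. Since $g$ is continuous in $\tau$ and starts at $0$, it stays below $0.41$. Hence $g\le\theta/(\sqrt2-0.41)\le\theta$.

Take $\Gamma=\Gamma_1$. Row $i$ of $\Gamma Y$ is $\sum_{l\ge i}\Gamma_{il}y_l^{\top}$. Here $\norm{y_l}\le(1+\eta_1)\norm{x_i}$ for $l\ge i$, and $\sum_l\abs{\Gamma_{il}}\le\sqrt m\,\theta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}--Theorem~\ref{thm:ext}}
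\label{sec:proof}

\subsection{Lemmas to prove the theorems}
From \eqref{eq:set} and $h\le n\le m$ we have
\[
k\eps\le\tfrac1{176},\qquad h^2\uu\le\eps/2,\qquad \gamma_r\le1.006\,r\uu\quad(r\le m+n+1).
\]
For each row of $X$, fix a path to a root that contains its non-zero elements. Call $W\in\mathbb{R}^{m\times n}$ \emph{admissible} if each of its rows is supported on the corresponding path. The following proof that no breakdown occurs adapts Demmel's argument \cite[Theorem~10.7]{Higham}.

\begin{lemma}[Errors in one pass]
\label{lem:one}
Let $\eps\le1/176$ and $0\le s\le1/16$. Let $W$ be admissible, with $\norm W\le1$ and $\smin(W)^2+s>2\eps$. Then Algorithm~\ref{alg:one} completes, $W'$ is admissible, and $r_{jl}\ne0$ only if $l=j$ or $l$ is an ancestor of $j$. Moreover,
\begin{gather}
R^{\top}R=W^{\top}W+sI+E,\qquad W'R=W+\Delta,\label{eq:pass}\\
\abs E\le\gamma_{m+1}(\abs W^{\top}\abs W+sI)+\gamma_{n+1}\abs R^{\top}\abs R,\qquad \abs\Delta\le\gamma_h\abs{W'}\abs R,\label{eq:entry}\\
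\norm{\,\abs R\,}^2\le1.08h,\quad \norm E\le2\eps,\quad\norm\Delta\le\eps\norm{W'},\quad
\norm{e_i^{\top}\Delta}\le1.05h^{3/2}\uu\norm{e_i^{\top}W'}.\label{eq:norms}
\end{gather}
\end{lemma}
\begin{proof}
For $j<l$, the entry $g_{jl}$ vanishes unless $l$ is an ancestor of $j$. The formula $r_{jl}=(g_{jl}-\sum_{i<j}r_{ij}r_{il})/r_{jj}$ gives the same for $R$ by induction, since two ancestors of $i$ lie on one path. Substitution for a row of $W$ therefore never leaves the path of that row, and it is a triangular solve of order at most $h$. If the factorization completes, Lemma~\ref{lem:std} now gives \eqref{eq:pass} and \eqref{eq:entry}.

The diagonal of Lemma~\ref{lem:std}(b) gives
\[
\norm{Re_j}^2\le\frac{g_{jj}}{1-\gamma_{n+1}}\le\frac{17}{16}\cdot\frac{1+\gamma_{m+1}}{1-\gamma_{n+1}}\le1.08.
\]
By Lemma~\ref{lem:abs}, $\norm{\,\abs R\,}^2\le1.08h$, $\norm{\,\abs W\,}^2\le h$ and $\norm{\,\abs{W'}\,}\le\sqrt h\norm{W'}$. These imply \eqref{eq:norms}, because
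\begin{equation}
\gamma_{m+1}(h+s)+1.08h\gamma_{n+1}\le2\eps.
\label{eq:two}
\end{equation}

Finally, suppose that a breakdown occurs, and take a unit vector $z$ with $\widetilde Rz=0$ in \eqref{eq:break}. The diagonal of \eqref{eq:break} gives $\norm{\widetilde Re_l}^2\le1.08$ for $l<j$, and $\norm{\widetilde Re_j}^2\le1.08+2p$. By Lemma~\ref{lem:abs},
\[
z^{\top}G_jz+pz_j^2\le\gamma_{n+1}h\,(1.08+2pz_j^2).
\]
Since $2h\gamma_{n+1}\le1$, Lemma~\ref{lem:std}(a) and \eqref{eq:two} give $\smin(W)^2+s\le2\eps$. This contradicts the hypothesis.
\end{proof}

We write $E_t$ and $\Delta_t$ for the errors in pass $t$. Define the two rates
\[
\alpha=\sqrt s\,(1+2\eps/s),\qquad\beta=\sqrt s\,(1-2\eps/s).
\]
Since $\eps/s\le1/(11k)$ and $\sqrt s\le1/4$, they satisfy
\begin{gather}
\sqrt{s+2\eps}+2\eps\le\alpha\le0.3,\qquad\beta\le\sqrt{s-2\eps}-\eps,\label{eq:ab}\\
\alpha^t\le1.2\,s^{t/2},\qquad\beta^t\ge\tfrac9{11}\,s^{t/2}\qquad(0\le t\le k).\label{eq:pow}
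\end{gather}

\begin{lemma}[Estimating $W_t$ and its rows]
\label{lem:rows}
Lemma~\ref{lem:one} applies to every shifted pass. For $1\le t\le k$,
\[
\norm{W_t}\le1,\qquad\norm{\Delta_t}\le\eps,\qquad\norm{R_t^{-1}}\le\beta^{-1},\qquad\norm{e_i^{\top}W_t}\le\beta^{-t}\norm{x_i}.
\]
\end{lemma}
\begin{proof}
Assume inductively that $\norm{W_{t-1}}\le1$, and suppose that $M=\norm{W_t}>1$. For a unit vector $z$, put $a=\norm{W_{t-1}z}\le1$. By \eqref{eq:pass} and \eqref{eq:norms}, $\norm{W_tR_tz}\le M(a+\eps)$, while
\[
(a+\eps)^2<a^2+s-2\eps\le\norm{R_tz}^2.
\]
So $\norm{W_tw}<M\norm w$ for all $w\ne0$, which is impossible. Hence $\norm{W_t}\le1$ and $\norm{\Delta_t}\le\eps$.

Next, $\smin(R_t)\ge\sqrt{s-2\eps}$. Row $i$ of $W_tR_t=W_{t-1}+\Delta_t$ gives
$(\sqrt{s-2\eps}-\eps)\norm{e_i^{\top}W_t}\le\norm{e_i^{\top}W_{t-1}}$. Now use \eqref{eq:ab}.
\end{proof}

Let $T_0=I$, $T_t=R_t\cdots R_1$ and $X_t=W_tT_t$. Then $X_0=X$ and
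\begin{equation}
X_t=X_{t-1}+\Delta_tT_{t-1}.
\label{eq:tel}
\end{equation}
The next lemma compares every $T_t$ with the \emph{last} matrix $X_k$. A comparison with $X$ would leave a remainder of order $\uu$. With $X_k$, the remainder keeps decreasing like $\alpha^t$.

\begin{lemma}[Estimating $T_t$]
\label{lem:key}
For $0\le t\le k$ and all $v$,
\begin{equation}
\norm{T_tv}\le2\norm{X_kv}+\alpha^t\norm v.
\label{eq:key}
\end{equation}
Consequently, $T_t=H_tX_k+N_t$ with $\norm{H_t}\le3$ and $\norm{N_t}\le\sqrt2\,\alpha^t$.
\end{lemma}
\begin{proof}
Let $\norm v=1$. Put $y=\norm{X_kv}$, $a_t=\norm{T_tv}$ and $b_t=2y+\alpha^t$. Evaluating the first identity in \eqref{eq:pass} at $T_{t-1}v$ gives
$a_t^2\le\norm{X_{t-1}v}^2+(s+2\eps)a_{t-1}^2$.
Summing \eqref{eq:tel} from $t$ to $k$ bounds $\norm{X_{t-1}v}$, and we obtain
\[
a_t\le y+\sqrt{s+2\eps}\;a_{t-1}+\eps\sum_{l=t-1}^{k-1}a_l\qquad(1\le t\le k).
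\]
Let $M=\max_{0\le t\le k}a_t/b_t$, and suppose that $M>1$. Since $a_0\le b_0$, the maximum is attained at some $t\ge1$. For this $t$,
\[
Mb_t\le y+M\Bigl[2y\bigl(\sqrt{s+2\eps}+k\eps\bigr)+\alpha^{t-1}\Bigl(\sqrt{s+2\eps}+\frac{\eps}{1-\alpha}\Bigr)\Bigr].
\]
By \eqref{eq:ab}, the first parenthesis is less than $1/2$ and the second is less than $\alpha$. So the right-hand side is less than $M(2y+\alpha^t)=Mb_t$, a contradiction. This proves \eqref{eq:key}, and Lemma~\ref{lem:split} gives the splitting.
\end{proof}

The column-wise bound needs its own argument, because a column of $X$ may be far smaller than the shift.

\begin{lemma}[Estimating the columns of $X_k-X$]
\label{lem:col}
For all $j$, $\norm{(X_k-X)e_j}\le8.1k\eps\norm{Xe_j}$.
\end{lemma}
\begin{proof}
Write the first $j$ columns of $W_t$ as $(V_t\ \ c_t)$. Write the leading $j\times j$ blocks of $R_t$ and $T_t$ as
\[
\begin{pmatrix}S_t&r_t\\0&\rho_t\end{pmatrix},\qquad
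\begin{pmatrix}*&p_t\\0&\tau_t\end{pmatrix}.
\]
Then $p_t=S_tp_{t-1}+\tau_{t-1}r_t$. Also $g_t:=X_te_j=V_tp_t+\tau_tc_t$, so
\begin{equation}
\tau_t\norm{c_t}\le\norm{g_t}+\norm{p_t}.
\label{eq:tau}
\end{equation}
By \eqref{eq:pass}--\eqref{eq:norms},
\[
S_t^{\top}S_t=V_{t-1}^{\top}V_{t-1}+sI+E_t',\qquad S_t^{\top}r_t=V_{t-1}^{\top}c_{t-1}+f_t,
\]
with $\norm{E_t'}\le2\eps$ and $\norm{f_t}\le2\eps\max(\norm{c_{t-1}},\norm{r_t})$. In particular, $\norm{V_{t-1}S_t^{-1}}\le1$ and $\norm{S_t^{-1}}\le1/\beta$. Since $2\eps/\beta\le1/18$, it follows that
\begin{equation}
\norm{r_t}\le\tfrac{18}{17}\norm{c_{t-1}},\qquad\norm{S_t^{-\top}f_t}\le\tfrac1{17}\norm{c_{t-1}}.
\label{eq:r}
\end{equation}
By \eqref{eq:entry}, $\norm{\Delta_te_j}\le\gamma_h(\sqrt h\norm{r_t}+\rho_t\norm{c_t})$. Substituting $\rho_tc_t=c_{t-1}+\Delta_te_j-V_tr_t$ and using \eqref{eq:r}, we get
\[
\norm{\Delta_te_j}\le3.2h^{3/2}\uu\norm{c_{t-1}}\le2\eps\norm{c_{t-1}}.
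\]
With \eqref{eq:tel} and \eqref{eq:tau}, this gives
\begin{equation}
\norm{g_t-g_{t-1}}\le\eps\norm{p_{t-1}}+2\eps\bigl(\norm{g_{t-1}}+\norm{p_{t-1}}\bigr).
\label{eq:g}
\end{equation}
Next, $S_t^{\top}p_t=V_{t-1}^{\top}g_{t-1}+(sI+E_t')p_{t-1}+\tau_{t-1}f_t$. Since $(s+2\eps)/\beta\le13/36$, the bounds \eqref{eq:tau} and \eqref{eq:r} give
\begin{equation}
\norm{p_t}\le1.06\norm{g_{t-1}}+0.43\norm{p_{t-1}}.
\label{eq:p}
\end{equation}

Put $\chi=\norm{Xe_j}$. We claim that $\norm{p_t}\le2\chi$ and $\norm{g_t-g_0}\le8.1t\eps\chi$. This holds for $t=0$, since $p_0=0$. If it holds for $t-1$, then $\norm{g_{t-1}}\le1.05\chi$, and \eqref{eq:g} and \eqref{eq:p} give it for $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Lemma~\ref{lem:one} and Lemma~\ref{lem:rows} exclude breakdown and give the patterns. Each row of $W_{t-1}$, $R_t$ and $W_t$ accounts for $O(h^2)$ operations.

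Sum \eqref{eq:tel} and insert the splitting of Lemma~\ref{lem:key}:
\begin{equation}
X_k=X+\sum_{t=1}^k\Delta_t(H_{t-1}X_k+N_{t-1}).
\label{eq:sum}
\end{equation}
This is \eqref{eq:mixed}, with
\[
F=-\sum_{t=1}^k\Delta_tH_{t-1},\qquad\Delta X=\sum_{t=1}^k\Delta_tN_{t-1},\qquad\norm F\le3k\eps.
\]
By \eqref{eq:norms}, Lemma~\ref{lem:rows} and \eqref{eq:pow},
\begin{equation}
\norm{e_i^{\top}\Delta_tN_{t-1}}\le1.05h^{3/2}\uu\cdot\beta^{-t}\norm{x_i}\cdot\sqrt2\,\alpha^{t-1}\le\frac{2.2h^{3/2}\uu}{\sqrt s}\norm{x_i}.
\label{eq:cancel}
\end{equation}
Summing over $t$ proves the row-wise bound. Finally, $\Delta X=(X_k-X)+FX_k$, so Lemma~\ref{lem:col} gives $\norm{\Delta Xe_j}\le(8.1+3\cdot1.05)k\eps\norm{Xe_j}$.
\end{proof}

\begin{remark}
Dividing the error of each step into a backward and a forward part is a familiar idea. Nakatsukasa and Higham \cite{NH} use it for the normwise stability of polar iterations. Here the division is supplied by Lemma~\ref{lem:key}, and it makes the growth $\beta^{-t}$ cancel against the decay $\alpha^{t-1}$ in \eqref{eq:cancel}.
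\end{remark}

\subsection{Proof of Theorem~\ref{thm:R}}
\begin{proof}
Put $\nu=k\eps/\sqrt s$. Then $\sqrt n\,\nu\le1/200$, $\eta\le1.1\nu$ and $3\uu\le\nu/4$.

Let $K_t=W_t^{\top}W_t-(1-s)I$. The two identities in \eqref{eq:pass} give
\[
R_t^{\top}K_tR_t=sK_{t-1}+E_t'',\qquad\norm{E_t''}\le(2\eps+\eps^2)+2\eps\le4.1\eps.
\]
For a unit vector $v$, put $y=\norm{X_kv}$ and $z_t=\norm{K_tT_tv}$, so that $z_0\le1$. Let $q=s/\beta$. Multiplying the last identity by $T_{t-1}v$ and using \eqref{eq:key}, we get
\[
z_t\le qz_{t-1}+\frac{4.1\eps}{\beta}\,(2y+\alpha^{t-1}).
\]
We have $\alpha\le q\le11/36$ and $q^k\le\frac{11}{9}s^{k/2}$. Therefore
\[
z_k\le\frac{8.2\eps}{\beta(1-q)}\,y+\Bigl(1+\frac{4.1k\eps}{s}\Bigr)q^k\le14.5\nu y+1.7s^{k/2}.
\]

Take a polar decomposition $W_k=US$, with $U^{\top}U=I$ and $S$ positive semidefinite. Since $K_k=(S+\sqrt{1-s}\,I)(S-\sqrt{1-s}\,I)$,
\[
\norm{(UR-X_k)v}=\norm{(S-\sqrt{1-s}\,I)T_kv}\le\frac{z_k}{\sqrt{1-s}}\le15\nu y+1.8s^{k/2}.
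\]
By Lemma~\ref{lem:split}, $UR=(I+H)X_k+N$ with $\norm H\le22\nu$ and $\norm N\le2.6s^{k/2}$.

Take $F$ and $\Delta X$ from Theorem~\ref{thm:main}, and put $J=(I+F)(I+H)^{-1}$. Since $\norm F\le0.75\nu$, we have $\norm{J-I}\le26\nu\le0.13$. Moreover,
\[
(JU)R=X+\Delta X+JN,\qquad\norm{JN}\le3\uu\min_i\norm{x_i}.
\]
The singular values of $P=JU$ lie within $26\nu$ of $1$. Hence Lemma~\ref{lem:orth} applies with $\theta\le65\sqrt n\,\nu\le0.4$ and $\eta_1=1.35\nu$. The resulting row-wise error is at most $70\sqrt{mn}\,\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Q} and Corollary~\ref{cor:acc}}
\begin{proof}[Proof of Theorem~\ref{thm:Q}]
Take $F$ and $\Delta X$ from Theorem~\ref{thm:main}. Write $\Delta X=D\Delta B$ in case (a), and $\Delta X=\Delta BD$ in case (b). In both cases, \eqref{eq:rowcol} gives $\norm{\Delta B}_F\le\smin(B)/2$. Hence
\[
\smin(X_k)\ge\frac{\smin(X+\Delta X)}{1+3k\eps}\ge0.49\,d_{\min}\smin(B)\ge1.2s^{k/2}\ge\alpha^k.
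\]
Now \eqref{eq:key} gives $\norm{T_kv}\le3\norm{X_kv}=3\norm{W_kT_kv}$ for all $v$. Since $T_k$ is non-singular, $\smin(W_k)\ge1/3$, and so $\kappa_2(W_k)\le3$.

Lemma~\ref{lem:one} therefore applies to the unshifted pass, and $\norm{R_{k+1}^{-1}}\le(1/9-2\eps)^{-1/2}\le3.2$. For $P_0=W_kR_{k+1}^{-1}$, it gives
\[
\norm{P_0^{\top}P_0-I}\le21\eps,\qquad\norm{P_0}\le1.06,\qquad\norm{Q-P_0}\le3.2\eps\norm Q.
\]
Thus $\norm Q\le1.08$, $\norm{Q-P_0}\le3.5\eps$ and $\norm{Q^{\top}Q-I}\le30\eps$.

Put $P=(I+F)P_0$, so that $X+\Delta X=PR$. Then $\norm{P-P_0}\le3.2k\eps$, $\norm P\le1.08$ and $\norm{P^{\top}P-I}\le28k\eps\le0.16$. Lemma~\ref{lem:orth} applies with $\eta_1=\eta\le0.01$ and $\theta\le34\sqrt n\,k\eps\le0.4$.

Take $\widetilde Q=(I+\Gamma)P$. The final perturbation is $\Delta X+\Gamma(X+\Delta X)$. Lemma~\ref{lem:orth} bounds its rows by $\eta'\norm{x_i}$. By \eqref{eq:rowcol}, its columns are bounded by $(12k\eps+1.07\theta)\norm{Xe_j}$. Finally, $\norm{\widetilde Q-Q}\le1.08\theta+6.7k\eps$. The last two constants are at most $50\sqrt n\,k\eps$.
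\end{proof}

\begin{remark}
The number of passes cannot be independent of the scaling. For square $X$, Lemma~\ref{lem:rows} gives $\smin(W_k)\le\frac{11}{9}s^{-k/2}\min_i\norm{x_i}$. So $\smin(W_k)\ge1/3$ requires $s^{k/2}\le4\min_i\norm{x_i}$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:acc}]
We use the standard conversion to multiplicative perturbations; compare \cite{DGESVD}. Order the rows so that the $n$ largest come first. Write the two blocks of $X$ as $D_1B_1$ and $D_2B_2$, where $D_1$ and $D_2$ hold the row norms and the rows of $B_2$ have norm at most $1$. Write the blocks of $\Delta X$ as $D_1\Delta B_1$ and $D_2\Delta B_2$, where the rows of $\Delta B_1$ and $\Delta B_2$ have norm at most $\eta'$.

Put $\Psi=B_1^{-1}\Delta B_1$. Since $\norm{B_1^{-1}}\ge1$, we have $\norm\Psi\le\sqrt n\,\eta'\norm{B_1^{-1}}\le\zeta$. Direct multiplication shows that
\[
\widetilde QR=\begin{pmatrix}I&0\\Z&I\end{pmatrix}X(I+\Psi),\qquad
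Z=D_2(\Delta B_2-B_2\Psi)(I+\Psi)^{-1}B_1^{-1}D_1^{-1}.
\]
Since $\norm{D_2}\norm{D_1^{-1}}\le1$, we get $\norm Z\le2\zeta/(1-\zeta)\le2.3\zeta$. Each unit vector in the range of $X$ is therefore within $2.3\zeta$ of the range of $\widetilde Q$. Each ratio $\sigma_j(R)/\sigma_j(X)$ lies between $(1-2.3\zeta)(1-\zeta)$ and $(1+2.3\zeta)(1+\zeta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}
\begin{proof}
(a) A unit vector $z$ has an element with $\abs{z_j}\ge n^{-1/2}$. A path of at most $n$ edges joins vertex $j$ to the deleted vertex, so $\abs{z_j}\le\sqrt n\norm{Bz}$. Thus $\smin(B)\ge1/n$. Since $\norm B_F\le\sqrt{2m}$, Theorem~\ref{thm:Q}(a) applies.

(b) We first recall why such a pattern contains a permuted triangular submatrix of order $n$ \cite{HS}. For every non-empty set of columns, some row has exactly one non-zero element in that set. Otherwise we could choose non-zero values for which those columns add up to zero. Apply this repeatedly to the columns not yet chosen. We obtain rows $i_1,\dots,i_n$ and columns $j_1,\dots,j_n$ with $a_{i_pj_p}\ne0$, and with $a_{i_pj_q}=0$ for $q>p$. This ordering is used only to define $C$.

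Let $L$ be the power of two in $[2n,4n)$. Set $c_{j_1}=1$. For $p=2,\dots,n$, let $c_{j_p}\ge1$ be the least power of two with
\[
\abs{a_{i_pj_p}}c_{j_p}\ge L\max_{q<p}\abs{a_{i_pj_q}}c_{j_q}.
\]
Then $1\le c_j\le(8n\ell)^{n-1}$. Multiply all $c_j$ by one power of two so that the largest element of $\abs X=\abs{AC}$ lies in $(1/(2m),1/m]$. This gives $\norm X\le1$ and
\[
d_{i_p}:=\abs{x_{i_pj_p}}\ge\frac{1}{2m\ell\,(8n\ell)^{n-1}}.
\]
Divided by $d_{i_p}$, the chosen rows form a signed permutation matrix plus a matrix with fewer than $n^2/2$ non-zero elements, each of size at most $1/(2n)$. This square matrix has smallest singular value at least $1/2$ and squared Frobenius norm at most $n+1/8$.

Take the remaining $d_i\ge1$ so large that $B=D^{-1}X$ has $\norm B_F\le1.25\sqrt n$. Then $\kappa_F(B)\le2.5\sqrt n\le1/(2\eta)$, because \eqref{eq:set} gives $\sqrt n\,\eta\le1.1/200$. Also $d_{\min}\smin(B)/3\ge(8n\ell)^{-n}/(2m)$. So Theorem~\ref{thm:Q}(a) applies. Its column-wise bound is unchanged by multiplication with $C^{-1}$.
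\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Here $\norm X_F<1$ and $\eps=21\uu$, so the first pass completes by Lemma~\ref{lem:one}. Take $D=\mathrm{diag}(1/2,a,a)$ and $\vartheta=\uu/(32a)<10^{-3}$. Then
\[
B=\begin{pmatrix}2a&1&1\\1&0&0\\1&0&\vartheta\end{pmatrix},\qquad
B^{-1}=\begin{pmatrix}0&1&0\\1&-2a&0\\0&0&0\end{pmatrix}+\frac1\vartheta\begin{pmatrix}0&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.
\]
Hence $\kappa_F(B)\le2.07(1.5+2/\vartheta)\le135\sqrt s/\uu$.

Rows $2$ and $3$ of $X$ agree in their first two elements, so the same is true of $W_1$. Let $w$ be their common first element in $W_1$. The computation of the third element begins by subtracting $\pi=fl(wr_{13})$. This number is obtained from positive quantities by additions, multiplications, divisions and one square root. Counting the roundings gives
\[
\pi\ge(1-\gamma_{12})\frac{a\cdot a/2}{3a^2+s}\ge\frac{1-\gamma_{12}}{14}>\frac1{16}.
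\]
The floating-point neighbours of $\pi$ are therefore at a distance of at least $\uu/8$, and
\[
fl(\uu/32-\pi)=-\pi=fl(0-\pi).
\]
From this point on, the two rows undergo identical operations on identical data. They are equal in $W_1$ and in all later iterates, which are thus singular.

The identity in \eqref{eq:mixed} then makes $B+D^{-1}\Delta X$ singular. So $\norm{D^{-1}\Delta X}_F\ge\smin(B)$, and $\max_i\norm{\Delta x_i}/\norm{x_i}\ge1/\kappa_F(B)$.
\end{proof}

\begin{remark}
The pattern of this $X$ forces full rank. Hence the column scaling in Theorem~\ref{thm:sparse}(b) cannot be omitted.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ext}}
\begin{proof}
Let $W_t^+$ be the result of the substitution before it is rounded. Then $W_t=W_t^++\Theta_t$ and $W_t^+R_t=W_{t-1}+\Delta_t^+$, where
\[
\abs{\Theta_t}\le\uu\abs{W_t},\qquad\abs{\Delta_t^+}\le(1+\uu)\sqrt s\,\gamma_h\abs{W_t}\abs{R_t}.
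\]
Since $h\ge2$, the total error $\Delta_t=\Delta_t^++\Theta_tR_t$ still satisfies \eqref{eq:entry}. So Lemma~\ref{lem:one}--Lemma~\ref{lem:col} remain valid. In \eqref{eq:sum}, we now use
\[
\Delta_tT_{t-1}=\Delta_t^+(H_{t-1}X_k+N_{t-1})+\Theta_t(H_tX_k+N_t).
\]
Lemma~\ref{lem:abs} gives $\norm{\Delta_t^+}+\norm{\Theta_t}\le(0.27h^2+\sqrt h)\uu\le\eps$, so again $\norm F\le3k\eps$.

As in \eqref{eq:cancel}, row $i$ of $\Delta_t^+N_{t-1}$ has norm at most $2.2h^{3/2}\uu\norm{x_i}$. Row $i$ of $\Theta_tN_t$ has norm at most $\uu\beta^{-t}\sqrt2\,\alpha^t\norm{x_i}\le2.1\uu\norm{x_i}$. Their sum is at most $3h^{3/2}\uu\norm{x_i}$. The rest of both proofs is unchanged.
\end{proof}

\section{Examples}
\label{sec:ex}
We evaluate the bounds for $\uu=2^{-53}$. The figures below follow from the theorems and are not measurements.

\subsection{Example I: a network with widely varying weights}
Let $X=DB\in\mathbb{R}^{2048\times64}$ be a weighted incidence matrix as in Theorem~\ref{thm:sparse}(a), with $\norm X\le1$ and $d_{\min}\ge10^{-100}$. Its condition number can be about $10^{100}$. Since $h\le64$, we have $\eps\le1.51\cdot10^{-11}$.

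The choice $s=2^{-26}$, $k=27$ satisfies all the hypotheses, for every such graph, all such weights, and every order of the rows and columns. We obtain $\norm{Q^{\top}Q-I}\le4.6\cdot10^{-10}$ and $\eta\le2.8\cdot10^{-8}$. With the solves of Theorem~\ref{thm:ext}, $\eta\le4.7\cdot10^{-12}$.

\subsection{Example II: a matrix that needs a larger shift}
Take the matrix of Theorem~\ref{thm:sharp} with $a=2^{-22}$. The shift $s=2^{-44}$ is of the usual order and prevents breakdown of the first pass. After that pass, however, no continuation produces an orthonormal factor.

Now take $s=2^{-12}$ and $k=11$ for the same matrix. Then $\eta\le8050\uu$ and $\kappa_F(B)\le135\cdot2^{31}$, so $\eta\kappa_F(B)<0.26$. Also $s^{k/2}=2^{-66}<d_{\min}\smin(B)/3$. By Theorem~\ref{thm:Q}, the algorithm succeeds with $\norm{Q^{\top}Q-I}\le630\uu$.

\section{Conclusions}
\label{sec:con}
Under \eqref{eq:set} and without underflow or overflow, repeated SCholeskyQR is not confined to $\kappa_2(X)<1/\uu$. With the triangular factor kept as a product, its row-wise backward error is of order $\uu/\sqrt s$. It produces a numerically orthonormal factor up to a row-scaled condition number of order $\sqrt s/\uu$, in a number of passes logarithmic in the scaling. Both orders are sharp in $\uu$ and $s$ for the usual substitution. No pivoting is involved, so the ordering of a sparse matrix is preserved. When the pattern forces full rank, a column scaling leaves the number of passes as the only quantity that depends on the values. It remains open which patterns guarantee convergence without that scaling.

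\end{document}
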